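# A Square-Root Threshold for Spare KV Cache Memory in Online Scheduling for LLM Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Large Language Model (LLM) inference introduced by Jaillet et al., the Key-Value (KV) cache of a running request grows by one token per round, and all requests share a memory of $M$ tokens. Under arbitrary arrivals, no deterministic online scheduler has a constant competitive ratio for total latency. The known proofs, however, enlarge the memory along with the number $n$ of requests. We keep $M$ fixed and ask how many *spare* tokens an online scheduler needs for its ratio against the hindsight optimum to stay bounded as $n$ grows.

The answer is about $\sqrt{2M}$ tokens plus one prompt, even though a single request may fill the cache. First, for prompts of size at most $S$, we show that $S+\sqrt{2M}$ spare tokens shorten every sufficiently long schedule by a fixed fraction. Second, we give a deterministic non-preemptive algorithm whose ratio is $O(\sqrt{Mn})$ without spare memory and independent of $n$ with these spare tokens. Third, we prove matching lower bounds. If all prompts have size $s$ and $M=sL+L(L+1)/2$ with $L$ large, the threshold is *exactly* $s+L$ tokens. With one token fewer, the optimal ratio is $\Theta(\sqrt n)$, even for randomized algorithms. For fixed $s$ and arbitrary large $M$, the threshold is $M^{1/2-o(1)}$.

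**Keywords:** online scheduling, LLM inference, resource augmentation, competitive ratio

## 1 Introduction

An LLM produces its answer one token at a time and stores a key and a value for every token it has seen. A request therefore holds more memory in each round of its execution and releases all of it at the end. Jaillet et al. (2025) turned this into a scheduling problem, in which an online algorithm chooses start times subject to a memory limit $M$. Its total latency is compared with that of a *hindsight optimum*, which knows all arrivals.

**Hardness and the Size of the GPU.** Jaillet et al. prove an $\Omega(\sqrt n)$ lower bound on the deterministic competitive ratio, using $n=M/2+1$ requests. D'Ambrosio (2026) raises the bound to $\Omega(n)$, using $M=2n(n-1)$. A deployed GPU is in the opposite regime, since its memory is fixed while the number of requests keeps growing. Neither bound says whether an online scheduler must fall further and further behind in that regime, or what would prevent it.

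**The question.** We give the online algorithm $M+\Delta$ tokens and leave the benchmark with $M$. *What is the least $\Delta$ for which the competitive ratio is bounded independently of $n$?*

**Why growth helps.** One might expect $\Delta$ to be comparable to the largest request. If footprints were constant, requests of size $M$ would run no faster in memory $2M-1$ than in memory $M$. Growing footprints behave differently. Starting a request one round earlier costs its prompt once, and otherwise only one token per round. A thin strip of spare memory can thus be exchanged for time, however large the requests are.

### 1.1 Results Roadmap

**Spare memory buys speed.** In Section 3 we show that $S+\sqrt{2M}$ spare tokens remove one round in every $O(M^2)$ from any schedule. Here $S$ bounds the prompt sizes, and output lengths are limited only by the memory. The main difficulty is to pay for just one prompt when many requests start together.

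**An online algorithm.** In Section 4 we introduce Minimum-Lag Gating (MLG). It is $22\sqrt{Mn}$-competitive without spare memory, and $O(M^6)$-competitive for every $n$ with the spare memory above.

**The threshold.** Let all prompts have size $s$, and let $\mathrm{vol}_o=so+o(o+1)/2$ be the memory volume of a request with output length $o$. Our main result, Theorem 4.3, shows that for $M=\mathrm{vol}_L$ with $L$ large, the least sufficient spare memory is exactly
$$s+L=\sqrt{2M+(s+\tfrac12)^2}-\tfrac12 .$$
This is the *peak* memory of the request whose *volume* is $M$. For other values of $M$ we obtain nearly matching bounds. Below our lower bounds, the optimal ratio is $\Theta(\sqrt n)$.

For scale, the experiments of Jaillet et al. use $M=16492$ and have median prompt size $11$. With prompts of that size, our upper bound is $181$ spare tokens.

### 1.2 Related Work

**Scheduling with a Growing KV Cache.** For simultaneous arrivals, constant-factor guarantees were obtained by Jaillet et al. (2025), Wang et al. (2025), Feng et al. (2026) and Kong et al. (2026). Bao (2026) proves asymptotic optimality for small requests under simultaneous or Poisson arrivals. For adversarial arrivals, D'Ambrosio (2026) shows that the deterministic ratio, maximized over $M$, is $\Theta(n)$, and leaves fixed $M$ open. Our results determine the order of growth in $n$ for every sufficiently large fixed $M$.

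The closest structural work is Wu et al. (2026). They find the best rate at which *identical* requests can be started, as a step function of the memory. Our Lemma A.2 is a special case of their counting bound. Our Theorem 3.1 limits the length of such throughput plateaus for all mixtures of requests at once.

**Online Scheduling.** We follow the resource augmentation framework of Kalyanasundaram and Pruhs (2000), with an additive increase in memory and no increase in speed. Serving accumulated jobs by a makespan-optimal schedule is an idea of Shmoys et al. (1995), and Hauptmeier et al. (2000) used it to bound flow times. MLG adds a choice of where each group of jobs ends.

Our lower bound first forces a backlog and then sustains it with a stream of jobs, as in Leonardi and Raz (2007) and Jahanjou et al. (2020). Geng et al. (2025) prove a tight $\Theta(\sqrt{n/m})$ randomized ratio for non-preemptive flow time on $m$ machines. Their job lengths are unrestricted, whereas ours are integers below a fixed $M$.

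## 2 Model

We use the model of Jaillet et al. (2025) with known output lengths.

**Request Processing.** Request $i$ has an integer arrival time $a_i\ge0$, prompt size $s_i$ and output length $o_i\ge 1$. Its *peak* $s_i+o_i$ is at most $M$. Prompt sizes lie in a range $[s,S]$ with $1\le s\le S<M$.

A schedule assigns integer start times $p_i\ge a_i$. Request $i$ is *active* in rounds $t=p_i+1,\dots,p_i+o_i$, uses memory $s_i+t-p_i$ in round $t$, and completes at time $c_i=p_i+o_i$. In each round, the total memory used must respect the limit.

**Evaluation Metrics.** The total end-to-end latency is $\mathrm{TEL}=\sum_i(c_i-a_i)$. We write $\mathrm{OPT}$ for its minimum under memory limit $M$, and note that $\mathrm{OPT}\ge n$. An online algorithm learns $(s_i,o_i)$ at time $a_i$. It has *spare memory* $\Delta$ if its own limit is $M+\Delta$. Its competitive ratio is the supremum of $\mathbb E[\mathrm{TEL}]/\mathrm{OPT}$ over instances with $n$ requests.

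**The Threshold.** Given $M$, $s$ and $S$, let $\Delta^*$ be the least integer $\Delta\ge0$ for which some online algorithm, possibly randomized, has a ratio bounded independently of $n$. Throughout, $L$ is the largest integer with
$$L\,(s+S+L+1)/2\le M. \tag{1}$$
Thus $1\le L\le\sqrt{2M}$ and $S+L\le 2M$. When $S=s$, the definition says that $\mathrm{vol}_L\le M<\mathrm{vol}_{L+1}$.

## 3 Compressing a Hindsight Schedule

In this section we ignore arrival times. For a set $J$ of requests, let $\mathrm{mk}_M(J)$ be the least number of rounds in which $J$ can be processed with memory $M$.

**Theorem 3.1.** *Let $\Delta=S+L$ and $\varepsilon=1/(21M^2)$. Every set $J$ of requests satisfies*
$$\mathrm{mk}_{M+\Delta}(J)\le(1-\varepsilon)\,\mathrm{mk}_M(J)+1 .$$

Call a request *small* if its peak is at most $\Delta$, and *large* otherwise. Small requests fit in the spare memory and can be moved out of the way. Among large requests, we find a round in which few are active and then delete it. Write $m(r)$ for the memory used in round $r$.

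**Lemma 3.2 (A sparse round).** *Suppose that during $W=\Delta M$ consecutive rounds only large requests are active and $m(r)\le M$. Then one of these rounds has at most $L$ active requests.*

*Proof.* Let $\mu=(s+S+L+2)/2$. By the maximality of $L$ in (1), we have $(L+1)\mu\ge M+\frac12$.

The memory of a large request grows linearly from at least $s+1$ to at least $S+L+1$. Its average over any final segment of its execution is therefore at least $\mu$. This covers the requests that complete within the window.

The other requests that meet the window are all active in its last round, so together they have run for at most $M$ rounds. In each of its active rounds, such a request uses at least $s+1>\mu-\Delta/2$ memory.

If every round had at least $L+1$ active requests, we would obtain
$$WM\ge\sum_r m(r)>(L+1)\mu W-\frac{\Delta M}{2}\ge WM,$$
a contradiction. ∎

To delete round $t$, it is natural to start every request with $c_i\ge t$ one round earlier. If $b$ of these requests start together, however, this costs $b$ prompts at once. We make room by also advancing $b-1$ requests that complete just before they start. Those may need room in turn, but each step replaces $b$ requests by fewer, so the process dies out.

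**Lemma 3.3 (Deleting a round).** *Suppose that at most $L$ requests are active in round $t$. Suppose also that in rounds $t-LM,\dots,t$ only large requests are active and $m(r)\le M$. Then there is a set $F$ that contains every request with $c_i\ge t$, contains no request active in a round $r\le t-LM$, and has the following property. After each request of $F$ is started one round earlier, the new memory usage $m'$ satisfies*
$$m'(r)=m(r)\ \ (r<t-LM),\qquad m'(r)\le M+\Delta\ \ (t-LM\le r<t),\qquad m'(r)=m(r+1)\ \ (r\ge t).$$

*Proof.* Begin with $F=\{i:c_i\ge t\}$ and consider $r=t-1,t-2,\dots,t-LM$ in turn. Let $b_r$ be the number of requests in $F$ with $p_i=r$, and let $E_r=\{i:c_i=r\}$. Add any $\min\{(b_r-1)^+,|E_r|\}$ requests of $E_r$ to $F$. All requests added at this step or afterwards have $c_i\le r$, so they do not change $b_r$.

Let $f(r)$ be the number of requests of the final set $F$ that are active in round $r$. We have $f(r)=f(r+1)$ if $b_r=0$, and $f(r)\le f(r+1)-1$ otherwise. In particular, $f(r)\le f(t)\le L$ throughout the construction.

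A request active in round $r$ has start time at least $r-M$. So while $f$ is positive, it drops at least once in every $M$ steps backwards, and $f(t-LM)=0$. As every request in $F$ has $c_i\ge t-LM$, none is active in round $t-LM$ or earlier.

Let $m_F$ and $m_{\bar F}$ be the memory used by $F$ and by its complement. Then
$$m'(r)=m_F(r+1)+m_{\bar F}(r),$$
which gives the first and third assertions. For $t-LM\le r<t$ there are two cases.

If $E_r\subseteq F$, every request outside $F$ that is active in round $r$ is still active in round $r+1$, where it uses more memory. Hence $m'(r)\le m(r+1)\le M$.

Otherwise exactly $(b_r-1)^+$ requests of $F$ complete in round $r$, and each releases at least $S$ tokens because it is large. Hence
$$m'(r)-m(r)=m_F(r+1)-m_F(r)\le f(r+1)+Sb_r-S(b_r-1)^+\le L+S. \qquad ∎$$

*Proof of Theorem 3.1.* Let $H=21M^2$. We maintain a schedule of $J$ in rounds $1,\dots,T$ and an index $x$. The schedule uses at most $M+\Delta$ memory up to round $x$, and at most $M$ afterwards. Initially $T=\mathrm{mk}_M(J)$ and $x=0$. We show that if $T-x\ge H$, then $(T,x)$ can be replaced by $(T-1,\,x+H-1)$. This step can be performed $\lfloor \mathrm{mk}_M(J)/H\rfloor$ times, which proves the theorem.

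Call the $17M^2$ rounds after $x$ the *parking zone*, and the following $2W\le4M^2$ rounds the *clearing zone*. Remove every small request that is active somewhere in the clearing zone. These requests run within $\Delta$ rounds of the zone, so their total volume is at most $M(2W+2\Delta)\le4\Delta M^2$. Since $o_i(s_i+o_i)$ is at most twice the volume of request $i$, they satisfy $\sum_i o_i(s_i+o_i)\le 8\Delta M^2$.

We repack them by the shelf method of Coffman et al. (1980). Sort them by non-increasing output length, split the list greedily into groups of total peak at most $\Delta$, and run the groups one after another.

Any group, together with the first request of the next group, has total peak above $\Delta$. Each of these requests is at least as long as the next group's duration. Every request is counted at most twice in this way, so all groups after the first take at most $2\cdot8\Delta M^2/\Delta=16M^2$ rounds in total. The first group takes at most $M$ rounds. The removed requests therefore fit in the spare memory of the parking zone, and we put them there.

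Now only large requests are active in the clearing zone. Lemma 3.2 gives a round $t$ in its second half with at most $L$ active requests. Since $LM\le W$, Lemma 3.3 applies to $t$. The resulting schedule ends by round $T-1$, never uses more than $M+\Delta$ memory, and uses at most $M$ from round $t\le x+H$ on. ∎

## 4 Scheduling Algorithm and Theoretical Results

We first describe when spare memory does not suffice. Suppose all prompts have size $s$. If a request of output length $o$ is started every $d$ rounds, the maximum memory usage is
$$P_d(o)=\sum_{j\ge0:\ jd<o}(s+o-jd).$$
In particular, $P_1(o)=\mathrm{vol}_o$. The following theorem is proved in Appendix A.1.

**Theorem 4.1.** *For every integer $h\ge2$ there is a constant $C_h$ with the following property. Let all prompts have size $s$, and suppose that positive integers $d,o$ satisfy*
$$P_d(o)\le M\le M+\Delta\le P_d(o+1)-2\qquad\text{and}\qquad M\ge C_h\,(s+o+\Delta).$$
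*Then every randomized online algorithm with spare memory $\Delta$ has competitive ratio $\Omega(\sqrt n)$ as $n\to\infty$, with a constant depending on $M$. This holds even if every peak is at most $M/h$.*

**Algorithm MLG.** The algorithm works in epochs. At the start $t_k$ of epoch $k$, it has finished exactly the requests that arrived by an earlier time $g_{k-1}$, called the *gate*. Its *lag* is $D_k=t_k-g_{k-1}$. It chooses the next gate from the second half of the previous epoch, so as to minimize the next lag.

Let $J(g',g)=\{i:g'<a_i\le g\}$ and $\mathrm{len}(J)=\max\{1,\mathrm{mk}_{M+\Delta}(J)\}$.

> **Algorithm 1: Minimum-Lag Gating (MLG)**
>
> Set $t_0=g_0=-1$ and $t_1=0$. For $k=1,2,\dots$, at time $t_k$:
>
> 1. Let $G_k$ be the set of integers $g$ with $(t_{k-1}+t_k)/2<g\le t_k$.
> 2. Choose $g_k\in G_k$ to minimize $\mathrm{len}(J(g_{k-1},g))-g$.
> 3. Process $J_k=J(g_{k-1},g_k)$ by a schedule of minimum makespan, and set $t_{k+1}=t_k+\mathrm{len}(J_k)$.

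For fixed $M$ and $\Delta$, there are finitely many request types and configurations of active requests. Dynamic programming therefore implements each epoch in time polynomial in $n$, with an exponent depending on $M$.

**Theorem 4.2.** *Consider any instance, and let $o_{\max}<M$ be its largest output length.*

*(a) For every $\Delta\ge0$, each request has latency at most $22\sqrt{o_{\max}\mathrm{OPT}}$ under MLG. Consequently $\mathrm{TEL}\le22\sqrt{o_{\max}\,n}\cdot\mathrm{OPT}$.*

*(b) For $\Delta=S+L$, MLG satisfies $\mathrm{TEL}\le O(M^6)\cdot\mathrm{OPT}$.*

*Proof.* A request in $J_k$ has latency at most $t_{k+1}-g_{k-1}\le D_k+D_{k+1}$, so we study the lags. Let $\ell_k=t_k-t_{k-1}\le D_k$. Since $t_{k-1}-g_{k-1}\le\ell_{k-1}/2$, we have
$$\ell_k\ge D_k-D_{k-1}/2\qquad(k\ge2). \tag{2}$$
The sets $G_k$ are disjoint, and $|G_k|\ge\ell_k/2$.

Fix a hindsight-optimal schedule, with completion times $c_i^*$. Let $Q(g)=|\{i:a_i\le g<c_i^*\}|$, so that $\sum_gQ(g)=\mathrm{OPT}$. Let $O_k$ be the total latency of $J(g_{k-1},t_k)$ in this schedule. Because $g_{k+1}>t_k$, each request belongs to at most two of these sets. Thus $\sum_kO_k\le2\,\mathrm{OPT}$.

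**The change in lag over one epoch.** We claim that
$$D_{k+1}\le D_k+o_{\max}\,Q(g)\quad\text{for every } g\in G_k, \tag{3}$$
$$D_{k+1}\le D_k+2\sqrt{o_{\max}O_k}, \tag{4}$$
and that for $\Delta=S+L$,
$$D_{k+1}\le(1-\varepsilon)D_k+1+2\sqrt{MO_k}. \tag{5}$$

By the choice of $g_k$, every $g\in G_k$ satisfies $D_{k+1}\le t_k+\mathrm{len}(J(g_{k-1},g))-g$. The requests of $J(g_{k-1},g)$ with $c_i^*\le g$ can be processed in $g-g_{k-1}$ rounds by copying the hindsight schedule. At most $Q(g)$ requests remain, and they can be run one at a time. This proves (3).

Next take $g=t_k$, and copy the hindsight schedule for the requests with $c_i^*\le t_k+y$, where $y=\lfloor\sqrt{o_{\max}O_k}\rfloor$. Each remaining request has hindsight latency at least $y+1$, so there are at most $O_k/(y+1)$ of them. Therefore
$$\mathrm{mk}_M(J(g_{k-1},t_k))\le D_k+y+\frac{o_{\max}O_k}{y+1}\le D_k+2\sqrt{o_{\max}O_k}.$$
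This gives (4), and together with Theorem 3.1 it gives (5).

**Proof of (a).** Let $R=\sqrt{o_{\max}\mathrm{OPT}}$. The lag eventually equals $1$, so it attains a maximum $D=D_K$. We show that $D\le11R$, and may assume $D\ge2$.

Since $D_1=1$, there is a last index $j<K$ with $D_j<3D/4$. For $j<k<K$, inequality (2) gives $\ell_k\ge D/4$, and so $|G_k|\ge D/8$. Apply (4) to epoch $j$, and average (3) over $G_k$ for each $j<k<K$. This yields
$$\frac D4\le D_K-D_j\le2R+\frac{8\,o_{\max}}{D}\sum_gQ(g)=2R+\frac{8R^2}{D}.$$
Hence $D\le(4+\sqrt{48})R\le11R$, and every latency is at most $22R$. Finally, $22nR\le22\sqrt{o_{\max}n}\cdot\mathrm{OPT}$ because $\mathrm{OPT}\ge n$.

**Proof of (b).** Define $Y_1=0$ and $Y_{k+1}=(1-\varepsilon)Y_k+2\sqrt{MO_k}$. Induction on (5) gives $D_k\le1/\varepsilon+Y_k$. Only finitely many $O_k$ are nonzero, so $Y$ is square-summable. The triangle inequality gives
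$$\|Y\|_2\le(1-\varepsilon)\|Y\|_2+\sqrt{8M\,\mathrm{OPT}}.$$
With $X_k=Y_k+Y_{k+1}$, we obtain $\sum_kX_k^2\le32M\,\mathrm{OPT}/\varepsilon^2$.

If $X_k\le1/\varepsilon$, each request of $J_k$ has latency at most $3/\varepsilon$. Otherwise each has latency at most $3X_k$, and
$$|J_k|\le(M+\Delta)\ell_{k+1}\le3MD_{k+1}\le6MX_k.$$
Summing over all epochs,
$$\mathrm{TEL}\le\frac{3n}{\varepsilon}+18M\sum_kX_k^2\le\Big(\frac3\varepsilon+\frac{576M^2}{\varepsilon^2}\Big)\mathrm{OPT}=O(M^6)\cdot\mathrm{OPT}. \qquad ∎$$

The two theorems combine to locate the threshold.

**Theorem 4.3.**

*(a) For all $1\le s\le S<M$, we have $\Delta^*\le S+L\le S+\sqrt{2M}$.*

*(b) There is an absolute constant $L_0$ such that, if $S=s$ and $L\ge L_0$, then*
$$\Delta^*\ge s+L-(M-\mathrm{vol}_L).$$
*In particular, $\Delta^*=s+L$ when $M=\mathrm{vol}_L$.*

*(c) Fix $S=s$ and $\delta>0$. Then $\Delta^*\ge M^{1/2-\delta}$ for all sufficiently large $M$.*

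*For every $\Delta\ge0$ strictly below the lower bound in (b) or (c), the optimal deterministic and randomized ratios are both $\Theta(\sqrt n)$, with constants depending on $M$.*

*Proof.* Part (a) follows from Theorem 4.2(b).

For (b), let $0\le\Delta<s+L-(M-\mathrm{vol}_L)$. Then
$$P_1(L)\le M\le M+\Delta\le\mathrm{vol}_L+s+L-1=P_1(L+1)-2.$$
Moreover, $s+L+\Delta\le2(s+L)$ and $M\ge L(s+L)/2$. So Theorem 4.1 applies with $h=2$, $d=1$ and $o=L$ as soon as $L\ge4C_2$.

For (c), Appendix A.2 finds $d$ and $o$ for which Theorem 4.1 applies to every $\Delta<M^{1/2-\delta}$. In both cases Theorem 4.2(a) supplies the matching $O(\sqrt n)$ bound. ∎

As $M$ runs from $\mathrm{vol}_L$ to $\mathrm{vol}_{L+1}-1$, the bound in (b) runs through $s+L,\dots,1,0$. It therefore determines $\Delta^*$ within a factor of two for at least half of these values of $M$.

## 5 Discussion

On a large fixed cache, the optimal competitive ratio grows as $\sqrt n$. About $\sqrt{2M}$ spare tokens and one prompt stop this growth, and for $M=\mathrm{vol}_L$ our count is exact.

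The algorithm MC-SF of Jaillet et al. can fail with far more spare memory, because it runs equal requests in lockstep, as observed by Feng et al. (2026) and Bao (2026). Let $M=\mathrm{vol}_L$ and give MC-SF memory $(L-1)(s+L)$, which is $(2-o(1))M$ for fixed $s$. Release $L-1$ requests of length $L$ at time $0$, and then one per round. The hindsight optimum can start one request per round. MC-SF completes only $L-1$ in every $L$ rounds, so its ratio is $\Omega(n)$.

Our results concern what is possible online, and MLG is not a practical scheduler. It solves exact makespan problems, and we have optimized neither $L_0$ nor the bound $O(M^6)$. We do not know whether the threshold can be reached in time polynomial in $M$, or what the best ratio at the threshold is as a function of $M$. It also remains open whether, for fixed $s$, the bound in Theorem 4.3(c) can be raised to $\Omega(\sqrt M)$.

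## A Appendix for Section 4

### A.1 Proof of Theorem 4.1

We first force a backlog, and then show that the spare memory cannot remove it.

Let $k=2h+1\ge5$, $\beta_j=\binom j2$ and $m_0=\beta_k+1$. Let $u$ be the largest multiple of $2(k-1)(k-2)$ with $m_0u+ks\le M$, and write $M+\Delta=(m_0+\eta)u$. Then
$$0\le\eta u\le ks+\Delta+2k^2m_0.$$
Put $\kappa=1/(16k^4)$. By taking $C_h$ large enough, we ensure that $u\ge o$ and $\eta\le\kappa/(2k^2)$.

All output lengths below are at most $ku$. Since $\beta_k=hk$, all peaks are then at most $M/h$. The notation $O(1)$ hides constants depending only on $k$.

**Lemma A.1 (Creating a backlog).** *For every positive multiple $N$ of $k-1$, there are two instances $\mathcal I_{k-1},\mathcal I_k$ and times $\tau_{k-1},\tau_k=O(Nu)$ with the following properties.*

*(i) Each $\mathcal I_j$ has at most $k^2N$ requests, all with output lengths in $[(k-1)u,ku]$, and can be completed by time $\tau_j$ with memory $M$.*

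*(ii) For every deterministic online algorithm with memory $M+\Delta$, there is a $j$ such that at least $\kappa N/4-O(1)$ requests of $\mathcal I_j$ are unfinished at time $\tau_j$.*

*Proof.* Within this proof, we measure times, output lengths and memory in units of $u$. We use three output lengths,
$$k-1,\qquad k,\qquad \xi=k-\frac12+\frac{3}{2(k-2)}\in[k-1,k].$$
In both instances, $N$ requests of length $k$ and $(k-1)N$ of length $k-1$ arrive at time $0$. In $\mathcal I_{k-1}$, a further $(k-2)(k-1)N$ requests of length $\xi$ arrive at time $N$.

For $j\in\{k-1,k\}$, give a request of length $x$ the weight
$$w_j(x)=\frac{jx-m_0}{\beta_j}\in(0,2).$$
Extend $w_j$ additively to sets of requests, and let $\tau_j=w_j(\mathcal I_j)+2k$.

**The hindsight schedules.** A *$(j,\gamma)$-pattern* is a list of lengths $x_1,\dots,x_j\in[(j-1)\gamma,j\gamma]$ with $\sum_rx_r-\beta_j\gamma=m_0$. Its total $w_j$-weight is $j\gamma$.

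Repeat such a list periodically, and let the $i$-th request complete at time $(i+j-1)\gamma$. At most $j$ requests are then active at once. Memory usage is largest at completion times, where the generated tokens occupy at most $\sum_{r=0}^{j-1}(x_{i+r}-r\gamma)=m_0$. Including prompts, the schedule fits in memory $M$. A whole number of repetitions takes time at most its total weight plus $k$.

Direct substitution shows that the following are patterns.

| $j$ | $\gamma$ | Lengths |
|---|---|---|
| $k$ | $1$ | one of length $k$, and $k-1$ of length $k-1$ |
| $k-1$ | $\frac{k+1}{k-1}$ | $k-1$ of length $k$ |
| $k-1$ | $\frac{k-1}{k-2}$ | one of length $k-1$, and $k-2$ of length $\xi$ |

By the choice of $u$, all times and lengths involved are whole numbers of rounds. For $\mathcal I_k$, repeat the first pattern $N$ times. For $\mathcal I_{k-1}$, repeat the second pattern $N/(k-1)$ times, which lasts beyond time $N$, and then repeat the third pattern $(k-1)N$ times. This proves (i).

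**Constraints on the online schedule.** Take any set $J$ of $q$ requests whose completion times lie in an interval of length $T$. Number them so that $c_1\le\dots\le c_q$, and let $x_i=c_i-p_i$. For $1\le i\le q-j+1$, define the slack
$$e^j_i=m_0+\eta-\sum_{r=0}^{j-1}(c_i-p_{i+r}).$$
At time $c_i$, request $i+r$ holds at least $c_i-p_{i+r}$ memory, so $e^j_i\ge0$.

Substitute $c_i-p_{i+r}=x_{i+r}-(c_{i+r}-c_i)$ and sum over $i$. Since $\sum_i(c_{i+r}-c_i)\le rT$, we obtain
$$w_j(J)+\frac1{\beta_j}\sum_ie^j_i\le T+\eta q+O(1). \tag{6}$$
Thus, to keep pace on $\mathcal I_j$, the algorithm must keep the slacks $e^j_i$ small. Before time $N$, it cannot do so for both values of $j$.

**Claim.** *If all $x_i\in\{k-1,k\}$, then for each $1\le i\le q-2k$, one of the slacks $e^{k-1}_{i+r},e^k_{i+r}$ with $0\le r<k$ is at least $\theta=\frac1{2(k-1)}$.*

*Proof of the Claim.* Write $K=k-1$ and suppose all these slacks lie in $[0,\theta)$. The definition gives the identities
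$$e^K_{l+1}-e^k_l=x_l-K(c_{l+1}-c_l),\qquad e^K_l-e^k_l=c_l-p_{l+K}.$$
By the first, $|c_{l+1}-c_l-x_l/K|<\theta/K$ for $i\le l<i+K$. By the second, $|c_i-p_{i+K}|<\theta$. Hence
$$x_{i+K}=(c_{i+K}-c_i)+(c_i-p_{i+K})$$
differs from the average of $x_i,\dots,x_{i+K-1}$ by less than $2\theta=1/K$. Both numbers are multiples of $1/K$, so they are equal. As only two lengths occur, $x_i,\dots,x_{i+K}$ all have the same value $x$.

It follows that
$$e^K_i=m_0+\eta-Kx+\sum_{r=0}^{K-1}(c_{i+r}-c_i)$$
is within $\theta(K-1)/2<1/4$ of $m_0+\eta-kx/2$. For $x=k-1$, this quantity is $1+\eta$, contradicting $e_i^K<\theta$. For $x=k$, it is $1+\eta-k/2\le-1/2$, contradicting $e^K_i\ge0$. ∎

**Completing the proof of (ii).** Let $J$ be the set of requests that the algorithm completes by time $N$, and let $q=|J|$. This set is the same in both instances and contains no request of length $\xi$.

Apply the Claim to disjoint groups of $k$ indices. The slacks of both kinds then sum to at least $q/(2k^2)-O(1)$. Adding (6) for the two values of $j$, with $T=N$, gives
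$$w_{k-1}(J)+w_k(J)\le2N+2\eta q-\frac{q}{k^4}+O(1)\le2N-\frac{q}{2k^4}+O(1).$$
If $q\ge N/4$, some $j$ therefore satisfies $w_j(J)\le(1-\kappa)N+O(1)$. If $q<N/4$, the same holds because $w_j(J)\le2q$.

Fix this $j$ and consider $\mathcal I_j$. By (6), the requests completed during $(N,\tau_j]$ have weight at most $\tau_j-N+\eta k^2N+O(1)$. The total weight is $\tau_j-2k$, so weight at least $\kappa N/2-O(1)$ is unfinished at time $\tau_j$. Each request weighs less than $2$, which proves (ii). ∎

We now return to measuring time in rounds. The next lemma is a special case of Lemma 7 of Wu et al. (2026), and we include its short proof.

**Lemma A.2 (A throughput plateau).** *With memory at most $P_d(o+1)-2$, at most $y/d+o$ requests of output length at least $o$ can be started in any time interval of length $y$.*

*Proof.* Let $p_1\le\dots\le p_q$ be the start times, and let $\nu=\lfloor o/d\rfloor$. For each $i\le q-\nu$, some $j\in\{1,\dots,\nu\}$ satisfies $p_{i+j}\ge p_i+jd$. Otherwise requests $i,\dots,i+\nu$ would all be active in round $p_i+o$, and would use at least
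$$(s+o)+\sum_{j=1}^{\nu}(s+o+1-jd)=P_d(o+1)-1$$
memory. Following these jumps from $i=1$, we reach an index $i>q-\nu$ with $p_i\ge p_1+(i-1)d$. Hence $y\ge(q-\nu)d$. ∎

*Proof of Theorem 4.1.* Let $n$ be large, and let $N$ be the largest multiple of $k-1$ not exceeding $\sqrt n$. Extend each $\mathcal I_j$ to exactly $n$ requests by releasing one request of output length $o$ at each of the times $\tau_j,\tau_j+d,\tau_j+2d,\dots$. This stream contains at least $n/2$ requests.

In hindsight, $\mathcal I_j$ can be finished by time $\tau_j$. Every stream request can then start on arrival, because $P_d(o)\le M$. Thus, for fixed $M$,
$$\mathrm{OPT}\le k^2N\tau_j+no=O(n).$$

Consider a deterministic algorithm, and take $j$ from Lemma A.1(ii). At most $M+\Delta$ of the requests unfinished at time $\tau_j$ have already started. For each integer $0\le y<n/2$, at least $y/d$ stream requests arrive during $[\tau_j,\tau_j+y]$. All output lengths are at least $o$, so by Lemma A.2 at most $y/d+o$ requests start during that interval.

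Hence at least $\kappa N/4-(M+\Delta)-o-O(1)=\Omega(\sqrt n)$ requests are waiting at each of these times. It follows that $\mathrm{TEL}=\Omega(n^{3/2})$.

The two extended instances do not depend on the algorithm. For a randomized algorithm, every outcome of its random choices has cost $\Omega(n^{3/2})$ on at least one of them. So one of the two has expected cost $\Omega(n^{3/2})$, and the ratio is $\Omega(\sqrt n)$. ∎

### A.2 Proof of Theorem 4.3(c)

We look for an even spacing $d=2z$. For an output length $o$, put $y=s+o+z$ and $b=\lceil o/d\rceil$. Summing the arithmetic progression gives $P_d(o)=by-db^2/2$, and so $4zP_d(o)=y^2-(y-db)^2$. Since $|y-db|\le s+z$,
$$y^2-(s+z)^2\le4z\,P_d(o)\le y^2. \tag{7}$$

Let $\varphi(x)=2\sqrt{Mx}$. We first find a small integer $z$ for which $\varphi(z)$ is far from every integer. Fix an integer $j\ge3$ with $1/(4j-2)<\delta$. The function $|\varphi^{(j)}(x)|$ is a constant multiple of $\sqrt M\,x^{1/2-j}$, so it equals $1/2$ at some $x_0=\Theta(M^{1/(2j-1)})$. Let $z_0=\lceil x_0\rceil$. For large $M$, we have $|\varphi^{(j)}|\in[1/4,1/2]$ throughout $[z_0,z_0+j]$.

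By the mean value theorem for finite differences,
$$\sum_{r=0}^j(-1)^{j-r}\binom jr\varphi(z_0+r)$$
equals a value of $\varphi^{(j)}$ on that interval. It is therefore at distance at least $1/4$ from every integer. The coefficients are integers whose absolute values sum to $2^j$. Hence, for some $z\in\{z_0,\dots,z_0+j\}$, the number $\varphi(z)$ is at distance at least $\rho=2^{-j-2}$ from every integer.

Take this $z$, and set $d=2z$ and $o=\lfloor\varphi(z)\rfloor-s-z$, which is positive for large $M$. Then $y\le\varphi(z)$ and $y+1\ge\varphi(z)+\rho$. Applying (7) to $o$ and to $o+1$ gives $P_d(o)\le M$ and
$$P_d(o+1)\ge M+\rho\sqrt{M/z}-\frac{(s+z)^2}{4z}=M+\Omega\big(M^{1/2-1/(4j-2)}\big),$$
where we used $z=O(M^{1/5})$.

For large $M$, every $\Delta<M^{1/2-\delta}$ thus satisfies $M+\Delta\le P_d(o+1)-2$. Also $s+o+\Delta=O(M^{3/5})$, which is at most $M/C_2$ for large $M$. Theorem 4.1 applies, and the proof is complete. ∎
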